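# The Convergence Rate of the Particle Filter for Random Measurements in the Quadratic Sensor Benchmark

Claude

*Autonomous unpublished manuscript*

**Abstract**—For a given measurement record, the fourth moment of the error of a particle filter with $N$ particles is known to be $O(N^{-2})$ under mild conditions. We determine what remains of this rate when the record is drawn from the model. We consider the bootstrap filter with multinomial resampling at an arbitrary fixed time, in a family of scalar models with Gaussian noise, a nonzero input and a quadratic sensor. The family contains the standard benchmark. The $p$th moment of the error in the state estimate has exact order $N^{-p/2}$ for $p<2$, $N^{-1}\log\log N$ for $p=2$, and $N^{-1}(\log N)^{-p/2}$ for $p>2$. For $p=2$ we also find the constant. The lower bounds remain valid for the modified filter of Hu, Schön and Ljung when its thresholds are at most a fixed fraction, less than one, of the predictive likelihoods.

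**Index Terms**—Convergence rate, lower bounds, nonlinear estimation, particle filter.

## I. INTRODUCTION

Particle filters are routinely tested on the system

$$x_{t+1}=\frac{x_t}{2}+\frac{25x_t}{1+x_t^2}+8\cos(1.2t)+v_t,\qquad y_t=\frac{x_t^2}{20}+e_t, \tag{1}$$

with Gaussian noises [1]–[3]. As in [1], we take $v_t\sim\mathcal N(0,10)$, $e_t\sim\mathcal N(0,1)$ and $x_0\sim\mathcal N(0,5)$. A filter with $N$ particles returns an approximation $\hat x_t^N$ of the optimal estimate $\hat x_t=E(x_t|y_{1:t})$.

The classical error bounds [4], [5] concern bounded functions of the state, so they do not cover $\hat x_t$. Hu, Schön and Ljung [1] treat a class of unbounded functions, using a slightly modified filter. For (1), which is their example, their bound reads

$$E\big(|\hat x_t^N-\hat x_t|^4\,\big|\,y_{1:t}\big)\le \frac{C(y_{1:t})}{N^2}. \tag{2}$$

They point out that the bound need not be uniform in the record $y_{1:t}$. Later work covers other moments [6], unbounded weights [7] and long horizons [8], again for a given record.

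A filter is designed before its data arrive, and simulation studies usually average over newly generated records. It is therefore natural to ask whether (2) survives this averaging. For random observations, [9] proves time-average consistency and [10] proves stability of the asymptotic variance. Upper bounds on the averaged mean square error are studied in [11], under further assumptions on the model. To our knowledge, the averaged rate has not been determined for (1).

We show that the averaged fourth moment in (1) has exact order $1/(N\log^2N)$, so that almost a full power of $N$ is lost. Even the averaged mean square error is not $O(1/N)$, and the constant in (2) cannot have an integrable square root.

There are related results for a single step. The sample size needed for importance sampling is analyzed in [12], [13]. For empirical measures smoothed by Gaussian noise, [14], [15] show that averaged divergences can miss the rate $1/N$. Those papers do not treat the posterior mean for a nonlinear sensor, or resampling.

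Three mechanisms underlie the proof.

1) After one large disturbance, the likelihood and the tail of the predictive density vary on the same scale. The resulting contribution to the variance just fails to be integrable.
2) When the largest importance weight is averaged over the record, its normalizing constant cancels. This leaves an integral of a maximized likelihood, as in Shtarkov's work on coding [16], and shows that only records with a single large disturbance matter.
3) On those records the weights may collapse. We control the error through the unbiasedness of the unnormalized filter and a lower bound on its total mass.

Section II formulates the problem and Section III describes the algorithms. Section IV explains the result informally. It is stated in Section V and proved in Section VI. Section VII concludes.

## II. PROBLEM FORMULATION

### A. Dynamic Systems

Fix $t\ge1$. For $s=1,\dots,t$, let

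$$X_s=g(X_{s-1})+u_s+v_s,\qquad Y_s=bX_s^2+e_s. \tag{3}$$

Here $X_0\sim\mathcal N(0,P_0)$, $v_s\sim\mathcal N(0,q)$ and $e_s\sim\mathcal N(0,1)$ are independent, $b,q,P_0>0$, and the input $u_s$ is deterministic. Put $f_s=g+u_s$ and let $K_s(z|x)$ be the transition density. The likelihood is

$$\rho_s(x)=(2\pi)^{-1/2}\exp\{-(y_s-bx^2)^2/2\}\le1.$$

We write $P_y$ and $E_y$ for probability and expectation given the record $y=y_{1:t}$. The symbols $P$ and $E$ also average over the record. We use $(\nu,\phi)=\int\phi\,d\nu$, $K_s\phi(x)=\int K_s(z|x)\phi(z)dz$ and $E[\xi;A]=E[\xi1_A]$.

### B. Conceptual Solution

Let $\pi_s$ be the density of $X_s$ given $y_{1:s-1}$, and let $Z_s=(\pi_s,\rho_s)=p(y_s|y_{1:s-1})$. Then $\hat x_t=Z_t^{-1}\int x\rho_t\pi_t\,dx$. For $s\le k\le t$ define

$$G_{s,k}(x)=p(y_{s:k}|X_s=x),\qquad W_{s,k}=\frac{G_{s,k}}{Z_s\cdots Z_k},\qquad W_s=W_{s,t}.$$

Thus $W_s\pi_s$ is the density of $X_s$ given the whole record. The largest weights are

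$$\Gamma_s=\max_{s\le k\le t}\sup_xW_{s,k}(x)\ge 1,\qquad \Gamma=\max_s\Gamma_s .$$

Finally, put

$$d_s(x)=E_y(X_t|X_s=x)-\hat x_t,\qquad \|d_s\|_p^p=E_y|d_s(X_s)|^p,$$

$$V_s=(\pi_s,W_s^2d_s^2)\le\Gamma_s\|d_s\|_2^2. \tag{4}$$

For $p\ge1$, $\|d_s\|_p$ is nondecreasing in $s$, by the Markov property and Jensen's inequality.

## III. PARTICLE FILTERS

### A. The Bootstrap Filter

---

**Algorithm 1: Bootstrap filter [2]**

1) Draw $x_0^1,\dots,x_0^N$ independently from the law of $X_0$. Set $s=1$.
2) Draw $\tilde x_s^i\sim K_s(\cdot|x_{s-1}^i)$ independently, $i=1,\dots,N$.
3) Set $w_s^i=\rho_s(\tilde x_s^i)/\sum_j\rho_s(\tilde x_s^j)$.
4) Draw $x_s^1,\dots,x_s^N$ independently from $\sum_iw_s^i\delta_{\tilde x_s^i}$.
5) Increase $s$ and return to step 2.

---

The estimate $\hat x_t^N$ may be the weighted mean $\sum_iw_t^i\tilde x_t^i$ or the resampled mean $N^{-1}\sum_ix_t^i$. Our results hold for both.

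Let $\eta_s^N=N^{-1}\sum_i\delta_{\tilde x_s^i}$, and let $\mathcal F_s$ be generated by the particles $\tilde x_j^i$, $j\le s$. Given the record and $\mathcal F_{s-1}$, the $\tilde x_s^i$ are i.i.d. Their density is $\pi_s^N=\sum_iw_{s-1}^iK_s(\cdot|\tilde x_{s-1}^i)$, with $\pi_1^N=\pi_1$.

### B. The Modified Filter

The modified filter repeats step 2 until $(\eta_s^N,\rho_s)\ge\gamma_s$. This is Algorithm 3 of [1] with the identity mixing matrix. Condition H0 of [1] requires $0<\gamma_s<Z_s$. Since $Z_s$ can be arbitrarily small, thresholds that satisfy H0 for all records must depend on the record.

## IV. THE BASIC LOWER BOUND

This section is informal and is not used in the proof.

Suppose that $y_t=br^2$ is large and the earlier measurements are ordinary. The likelihood has peaks of width about $1/r$ at $\pm r$, and the input makes one of them overwhelmingly more probable. About $NZ_t$ particles fall in that peak. The squared error is therefore about $1/(NZ_ty_t)$.

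Averaging over $y_t$ multiplies this by its density $Z_t$ and leaves $N^{-1}\int dy_t/y_t$. The particles run out when $y_t$ is of order $\log N$, which gives $N^{-1}\log\log N$.

Higher moments are governed by the records with $NZ_t$ of order one. These have probability about $1/N$ and give an error of about $1/r$, that is, $(\log N)^{-1/2}$.

## V. MAIN RESULT

We impose two conditions on (3).

**A1:** The function $g$ is odd and Lipschitz, and $g(x)-ax$ is bounded for some $a>0$.

**A2:** $u_s\ne0$ for $s=1,\dots,t$.

Put $\sigma_1^2=q+a^2P_0$ and $\sigma_s^2=q$ for $s\ge2$, and define

$$\lambda=\frac1{2b\sigma_t^2},\qquad \kappa_t=\frac{(2+\lambda^2)e^{-\lambda^2/4}}{32\sqrt\pi\,b}. \tag{5}$$

The symbol $\asymp$ means that the ratio of the two sides lies between positive constants.

**Theorem 5.1:** Assume A1 and A2, and fix $t\ge1$ and $p>0$.

i) For Algorithm 1, as $N\to\infty$,

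$$E|\hat x_t^N-\hat x_t|^p\asymp N^{-p/2}\qquad(p<2), \tag{6a}$$

$$E|\hat x_t^N-\hat x_t|^2=(\kappa_t+o(1))\frac{\log\log N}{N}, \tag{6b}$$

$$E|\hat x_t^N-\hat x_t|^p\asymp\frac1{N(\log N)^{p/2}}\qquad(p>2). \tag{6c}$$

ii) The lower bounds in (6), including the constant $\kappa_t$, also hold for the modified filter if its thresholds are measurable functions of the record with $0<\gamma_s\le\theta Z_s$ for a fixed $\theta<1$.

By orthogonality, the left side of (6b) is the amount by which $E(\hat x_t^N-X_t)^2$ exceeds the optimal mean square error.

*Example 5.1:* System (1) satisfies A1 with $a=1/2$. It satisfies A2 because $\pi$ is irrational. For $t\ge2$ we have $\lambda=1$ and $\kappa_t=15e^{-1/4}/(8\sqrt\pi)\approx0.824$.

**Corollary 5.1:** Assume A1 and A2. Consider Algorithm 1, or the modified filter with any thresholds satisfying H0. If $C(\cdot)$ is measurable and (2) holds for each record and all large $N$, then $E\,C(Y_{1:t})^{1/2}=\infty$. For Algorithm 1, $C(\cdot)$ can be chosen so that (2) holds for all $N$ and $E\,C(Y_{1:t})^\alpha<\infty$ for every $0<\alpha<1/2$.

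## VI. PROOF

Let $\mathcal E=\sum_iw_t^i\tilde x_t^i-\hat x_t$ be the error of the weighted mean in Algorithm 1, and let $R=\max(1,\sqrt{\log N})$. Positive constants $c,C$ may change from line to line. They may depend on the model, on $t$ and on the order of a moment, but not on $N$ or the record.

### A. Auxiliary Lemmas

We start from the standard martingale of the unnormalized filter [4]. Put

$$D_0=1,\qquad D_j=\prod_{i\le j}\frac{(\eta_i^N,\rho_i)}{Z_i},\qquad S_j(\phi)=D_{j-1}(\eta_j^N,\phi).$$

Given $\phi_k$, define $\phi_j=\rho_jK_{j+1}\phi_{j+1}/Z_j$ for $j<k$. Then $D_{j-1}(\pi_j^N,\phi_j)=S_{j-1}(\phi_{j-1})$ for $j\ge2$. Hence $S_j(\phi_j)$, $j\le k$, is a $P_y$-martingale that starts from $(\pi_k,\phi_k)$ and has increments $D_{j-1}(\eta_j^N-\pi_j^N,\phi_j)$. In particular,

$$E_yS_j(\phi)=E_y[D_{j-1}(\pi_j^N,\phi)]=(\pi_j,\phi),\qquad E_yD_j=1. \tag{7}$$

Conditioning on $\mathcal F_{j-1}$, and then using Cauchy–Schwarz and (7), gives

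$$E_y|D_{j-1}(\eta_j^N-\pi_j^N,\phi_j)|\le E_y\Big[D_{j-1}\sqrt{(\pi_j^N,\phi_j^2)/N}\Big]\le\sqrt{(\pi_j,\phi_j^2)/N}. \tag{8}$$

Both $\phi_j=W_{j,k}$ and $\phi_j=W_jd_j$ obey the recursion. Moreover, $D_k=S_k(W_{k,k})$ and $\mathcal E=S_t(W_td_t)/D_t$.

**Lemma 6.1:** For every record and $0<\delta\le1/2$ there is an event $A\in\mathcal F_t$ on which $|D_k-1|\le\delta$ for all $k\le t$, and such that

$$P_y(A^c)\le Ce^{-c\delta^2N/\Gamma}, \tag{9}$$

$$NE_y[\mathcal E^2;A]\le\frac{1+\delta}{(1-\delta)^2}\sum_jV_j. \tag{10}$$

If $\Gamma\le N$, then for $p\ge2$ we also have

$$E_y[|\mathcal E|^p;A]\le C\sum_j(\Gamma_j/N)^{p/2}\|d_j\|_p^p, \tag{11}$$

$$NE_y[\mathcal E^2;A]\ge V_t-C\Gamma\|d_t\|_4^2\big(\delta+P_y(A^c)+\Gamma/N\big)^{1/2}. \tag{12}$$

The constants do not depend on $\delta$.

*Proof:* Let $A_j$ be the event that, for every $k$, all increments up to time $j$ of the martingale $S_i(W_{i,k})$ are at most $\delta/t$ in absolute value. Let $A_0$ be the sure event and put $A=A_t$.

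On $A_{j-1}$, $S_j(W_{j,k})$ is an average of $N$ conditionally i.i.d. variables in $[0,2\Gamma_j]$ with mean at most 2. Bernstein's inequality gives (9).

Let $\xi_j$ be the increments of $S_j(W_jd_j)$, which starts from zero, and put $T=\sum_j1_{A_{j-1}}\xi_j$. On $A$ we have $\mathcal E=T/D_t$. The random measure $\nu_j=D_{j-1}W_j\pi_j^N$ has expectation $W_j\pi_j$ by (7), and its mass lies in $[1-\delta,1+\delta]$ on $A_{j-1}$. Also,

$$NE_y(\xi_j^2|\mathcal F_{j-1})=D_{j-1}(\nu_j,W_jd_j^2)-(\nu_j,d_j)^2. \tag{13}$$

Orthogonality of the increments now gives (10).

Rosenthal's inequality [17] bounds the $p$th absolute central moment of an average of $N$ independent copies of $\xi$ by $C\{(E\xi^2/N)^{p/2}+N^{1-p}E|\xi|^p\}$. On $A_{j-1}$, together with Hölder's inequality, it yields

$$E_y(|\xi_j|^p|\mathcal F_{j-1})\le C\{(\Gamma_j/N)^{p/2}+(\Gamma_j/N)^{p-1}\}(\nu_j,|d_j|^p).$$

So $E_y|T|^p$ is bounded by the right side of (11), and (11) follows.

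For (12), start from

$$(1+\delta)^2E_y[\mathcal E^2;A]\ge E_y[\xi_t^2;A_{t-1}]-(E_yT^4)^{1/2}P_y(A^c)^{1/2},$$

where $(E_yT^4)^{1/2}\le C\Gamma\|d_t\|_4^2/N$. Apply (13) with $j=t$. Since $(\nu_t,d_t)=\sum_{j<t}\xi_j$, its second moment on $A_{t-1}$ is at most $C\Gamma\|d_t\|_4^2/N$. By Cauchy–Schwarz,

$$E_y[(\nu_t,W_td_t^2);A_{t-1}]\ge V_t-\Gamma\|d_t\|_4^2\,E_y[(\nu_t,1);A_{t-1}^c]^{1/2}.$$

The last expectation is at most $1-(1-\delta)P_y(A_{t-1})\le\delta+P_y(A^c)$. The factors $1\pm\delta$ are absorbed in the error term of (12), by (4). ∎

To measure the size of a record, put

$$r_j=\sqrt{y_j^+/b},\qquad L=1+\max_j(r_j+y_j^-),$$

where $y^\pm=\max(\pm y,0)$. We will use the elementary inequalities

$$\big||X_j|-r_j\big|\le\sqrt{|e_j|/b},\qquad Y_j^-\le|e_j|,\qquad \big||X_j|-a|X_{j-1}|\big|\le C+|v_j|. \tag{14}$$

They imply $Ee^{cL^2}<\infty$. Also, if $\big||x|-r_j\big|\ge\tau$, then

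$$\rho_j(x)\le\exp\{-(y_j^-)^2/2-b^2\tau^2\max(\tau,r_j)^2/2\}. \tag{15}$$

**Lemma 6.2:** For every record and every $k\ge1$,

$$p(y_{1:t})\ge e^{-CL^2},\quad \Gamma\le e^{CL^2},\quad E_y|X_j|^k\le CL^k,\quad E_y\max_i|\tilde x_t^i|^k\le CR^k. \tag{16}$$

*Proof:* Integrate the joint density over $|x_0|\le1$ and $r_j\le x_j\le r_j+1/L$, $j\ge1$. There $|y_j-bx_j^2|\le y_j^-+C$ and the prior density is at least $e^{-CL^2}$. This proves the first bound. The second follows from $G_{s,k}\le1$ and $Z_j\le1$.

Posterior probabilities are at most $e^{CL^2}$ times prior probabilities, and the prior has Gaussian tails. This gives the third bound. Finally, whatever the record, every particle is bounded by a constant times one plus the largest absolute value of the $(t+1)N$ Gaussian variables used by the algorithm. ∎

We next describe the records produced by a single large disturbance at time $s$. Define

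$$\Delta_s=\max_{j\le t}\Big(y_j^-+\big|r_j-a^{j-s}r_s1_{\{j\ge s\}}\big|\Big),\qquad J_s=\{r_s\ge r_*,\ \Delta_s\le\varepsilon r_s\}.$$

For small $\varepsilon$ the sets $J_1,\dots,J_t$ are disjoint. On $J_s$ we then have $L\le Cr_s$, and $r_j\asymp r_s$ for $j\ge s$.

Replacing $X$ by $-X$ reverses all inputs and leaves the record and $|\mathcal E|$ unchanged. When working on $J_s$ we therefore assume $u_s>0$.

**Lemma 6.3:** There are $\varepsilon>0$, $r_*\ge1$ and $C_0\ge1$ such that the following hold on $J_s$, with $r=r_s$.

i) $P_y(|X_j-r_j|>C_0)\le Ce^{-cr}$ for $s\le j\le t$.

ii) For $|z-r|\le C_0$,
$$(\log\pi_s)'(z)=-z/\sigma_s^2+O(\Delta_s+\sqrt r)\in[-Cr,-cr].$$
Moreover, $Z_s\asymp\pi_s(r)/r$.

iii) On $|w|\le C_0r$, the posterior density of $r(X_s-r)$ lies between $ce^{-Cw^2}$ and $Ce^{-cw^2}$. Its logarithm has local Lipschitz constant at most $C(1+|w|)$.

iv) Let $k\ge1$. If $s=t$, then $|\hat x_t-r|+\|d_t\|_k\le C/r$. If $s<t$, then $\|d_s\|_k\le C/r^2$, and $|d_{t-1}(x)|\le C/r^2$ for $|x-r_{t-1}|\le C_0$.

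In addition:

v) $y_tZ_tV_t$ is bounded on $J_t$. It tends to $\kappa_t$ as $y_t\to\infty$, uniformly for bounded $y_{1:t-1}$.

vi) $P(J_t\cap\{Z_t<z\})\le Cz$ for all $z>0$.

*Proof:* Put $\zeta_j=x_j-g(x_{j-1})$.

Given $X_1=z$, compare the density of $X_0$ with the Gaussian conditional density of the linear model $X_1=aX_0+v_1$, whose mean is $m_z=aP_0z/\sigma_1^2$. By A1, their ratio is $\exp O(1+|z|+|x_0-m_z|)$. Consequently,

$$P\big(|\zeta_1-qz/\sigma_1^2|>\tau\,\big|\,X_1=z\big)\le e^{C(1+|z|)-c\tau^2}. \tag{17}$$

Further conditioning on the record does not change this conditional law.

*Part i).* By (15)–(17), outside a set of posterior probability $Ce^{-c\varepsilon^2r^2}$, the path satisfies

$$\big||x_j|-r_j\big|\le C_0\ \ (j\ge s),\qquad |x_j|\le2\varepsilon r\ \ (1\le j<s),\qquad|\zeta_1-qx_1/\sigma_1^2|\le\varepsilon r. \tag{18}$$

Here $r_*$ is chosen large, depending on $\varepsilon$.

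Changes of sign preserve both Lebesgue measure and the likelihood. Suppose that a path in (18) has $x_{j-1}x_j<0$ for some $j>s$. Reversing the signs of $x_j,\dots,x_t$ multiplies the $j$th transition density by $\exp\{-2x_jf_j(x_{j-1})/q\}\ge e^{cr^2}$. It multiplies the later ones by $e^{O(r)}$. Such paths therefore have posterior probability at most $Ce^{-cr^2}$.

On the remaining paths in (18), $x_s,\dots,x_t$ have a common sign. If it is positive, then $\zeta_j=O(\varepsilon r)$ for $j\ne s$, and $\zeta_s\ge qr/\sigma_1^2-C\varepsilon r$. Hence $\sum_ju_j\zeta_j\ge cr$ for small $\varepsilon$. Since $g$ is odd, reversing the whole path multiplies its density by

$$\exp\Big\{-\frac2q\sum_ju_j\zeta_j\Big\}\le e^{-cr}.$$

This reversal preserves (18), so the negative sign has probability at most $e^{-cr}$.

*Parts ii) and iii).* We have

$$(\log\pi_s)'(z)=-q^{-1}E\big(z-f_s(X_{s-1})\,\big|\,y_{1:s-1},X_s=z\big).$$

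For $s=1$, use (17). For $s\ge2$, the joint density of the conditioning values is at least $e^{-Cr^2}$, as in Lemma 6.2. By (15), the conditional mean of $|X_{s-1}|$ is then at most $r_{s-1}+C\sqrt r$. This proves the derivative formula, with a constant independent of $\varepsilon$. The derivative lies in $[-Cr,-cr]$ once $\varepsilon$ is small and $r_*$ is large.

For $s<t$, write $G_{s,t}=\rho_s\,(B\circ f_{s+1})$, where $B(m)$ is the integral of $G_{s+1,t}$ against $\mathcal N(m,q)$. For $|m|\le Cr$ we have $B(m)\ge e^{-Cr^2}$, and $G_{s+1,t}\le1$. Gaussian tails then give $|(\log B)'(m)|\le Cr$.

Thus, for every $s\le t$, the posterior density of $w=r(x_s-r)$ on $|w|\le C_0r$ is proportional to

$$\exp\{-b^2w^2(2+w/r^2)^2/2+h(w)\},\qquad |h(w)-h(w')|\le C|w-w'|. \tag{19}$$

By i), this interval carries at least half of the mass. This proves iii). The same argument with horizon $s$ in place of $t$ shows that at least half of the integral $Z_s=\int\rho_s\pi_s$ comes from this interval. Hence $Z_s\asymp\pi_s(r)/r$.

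*Part iv).* For $s=t$, use i), iii) and the moments in (16).

For $s<t$, write $d_{t-1}(x)+\hat x_t=\mu(f_t(x))$, where $\mu(m)$ is the mean of the density proportional to $\rho_t(z)e^{-(z-m)^2/2q}$. The derivative $\mu'(m)$ is the variance of this density divided by $q$.

Let $cr\le m\le Cr$. By (15) and a change of sign, all but $Ce^{-cr^2}$ of the mass lies within a bounded distance of $r_t$. There the density has the form (19), with $r_t$ in place of $r$. Its $k$th moments are $O(r^k)$, as in Lemma 6.2. Hence $\mu'(m)\le C/r^2$.

It follows that $d_{t-1}$ oscillates by at most $C/r^2$ on $|x-r_{t-1}|\le C_0$. Its posterior mean is zero, so i) and (16) give the pointwise bound and $\|d_s\|_k\le\|d_{t-1}\|_k\le C/r^2$.

*Part v).* We have $Z_tV_t=E_y[\rho_t(X_t)d_t(X_t)^2]$, which is at most $C/r^2$ by iv).

Let $r\to\infty$ with a bounded past, and put $\omega=2br(x_t-r)$. Then $\rho_t$ tends to the standard normal density $\varphi(\omega)$, and by ii), $\pi_t(x_t)/\pi_t(r)\to e^{-\lambda\omega}$. The posterior density of $\omega$ therefore tends to $\varphi(\omega+\lambda)$. Parts i) and iii) and (16) justify passing to the limit in moments, so

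$$4b^2r^2Z_tV_t\to\int\varphi(\omega)\varphi(\omega+\lambda)(\omega+\lambda)^2d\omega=\frac{(2+\lambda^2)e^{-\lambda^2/4}}{8\sqrt\pi}.$$

Since $y_t=br^2$, this is the assertion.

*Part vi).* Fix the past. The values of $r$ allowed in $J_t$ form a half-line. Let $\bar r$ be the infimum of those with $Z_t<z$. By ii) and continuity, the conditional probability in question is at most

$$\int_{\bar r}^\infty Z_t\,2br\,dr\le C\int_{\bar r}^\infty\pi_t(r)\,dr\le C\pi_t(\bar r)/\bar r\le Cz.\qquad∎$$

From now on $\varepsilon$ and $r_*$ are fixed.

**Lemma 6.4:** There is $c>0$ such that, for all measurable $\psi\ge0$,

$$E\big[\Gamma_se^{c\Delta_s^2}\psi(r_s)\big]\le C\Big(\psi(0)+\int_0^\infty\psi(r)\,r\,dr\Big). \tag{20}$$

Consequently, for $\ell\ge1$ and a smaller $c$,

$$E[\Gamma_s;L\le\ell]\le C\ell^2,\qquad E[\Gamma_se^{cL^2};J_s^c]\le C,\qquad E[\Gamma_s(1+r_s)^{-3}]\le C. \tag{21}$$

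Moreover, $E(\Gamma L^2)^\alpha<\infty$ for $0<\alpha<1$.

*Proof:* It suffices to prove (20) with $\sup W_{s,k}$ in place of $\Gamma_s$, for each $k$. Let $\Delta'$ be the maximum defining $\Delta_s$, restricted to $j\le k$.

We first integrate out $y_{k+1:t}$. The size $L$ of the record $y_{1:k}$ is at most $C(1+\Delta'+r_k)$. By (15) and (16),

$$P\big(\big||X_k|-r_k\big|>\tau\,\big|\,y_{1:k}\big)\le e^{-\tau^2}\qquad\text{for }\tau\ge C(1+\Delta').$$

Propagating this with (14) gives $E(e^{c\Delta_s^2}|y_{1:k})\le Ce^{c'\Delta'^2}$, where $c'$ can be made arbitrarily small by decreasing $c$.

The denominator of $W_{s,k}$ cancels against the density of the record. It remains to bound

$$\int p(y_{1:s-1})\,\sup_xG_{s,k}(x)\,e^{c'\Delta'^2}\psi(r_s)\,dy_{1:k}. \tag{22}$$

If $k=s$, the supremum is at most $e^{-(y_s^-)^2/2}$. If $k>s$, then (15) and A1 give

$$\sup_x\rho_s(x)K_{s+1}(z|x)\le C\exp\{-(y_s^-)^2/2-c_0(|z|-ar_s)^2\}$$

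for some $c_0>0$. Therefore

$$\sup_xG_{s,k}(x)\le Ce^{-(y_s^-)^2/2}\int e^{-c_0(|z|-ar_s)^2}G_{s+1,k}(z)\,dz.$$

As a function of $y_{s+1:k}$, $G_{s+1,k}(z)$ is the density of the measurements when $X_{s+1}=z$. Under that law, (14) bounds the terms of $\Delta'$ with $j>s$ by a constant times

$$1+\big||z|-ar_s\big|+\sum_{j>s+1}|v_j|+\sum_{j>s}|e_j|.$$

The terms with $j<s$ have Gaussian tails under $p(y_{1:s-1})$. So, for small $c'$, (22) is at most $C\int e^{-(y_s^-)^2/4}\psi(r_s)\,dy_s$. Since $dy_s=2br\,dr$ for $y_s>0$, this proves (20).

The first and third bounds in (21) are immediate. The second follows because $r_s\le L\le C(1+\Delta_s)$ outside $J_s$. The last assertion follows from the third bound and Hölder's inequality, since $L$ has moments of all orders. ∎

The last lemma covers records on which the weights may collapse.

**Lemma 6.5:** Fix $\beta,k_0>0$ and $k\ge1$. Suppose that $y\in J_s$, $r_s\asymp R$, $n:=NZ_s\ge R^{-k_0}$, and $\Gamma_j\le N^{1-\beta}$ for all $j\ne s$. Then

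$$(E_y|\mathcal E|^k)^{1/k}\le\begin{cases}CR^{-2},&s<t,\\ CR^{-1}\big(1+\log^+(1/n)\big),&s=t,\end{cases} \tag{23}$$

where $C$ may also depend on the constants in these assumptions.

*Proof:* Write $r=r_s$. For $1\le\tau\le r^{1/4}$ let

$$I=\{x:-\tau-1/\tau\le r(x-r)\le-\tau\},\qquad m_I=P_y(X_s\in I).$$

By Lemma 6.3 iii), $m_I\ge e^{-C_1\tau^2}$ for a constant $C_1$, and $W_s\pi_s\le Cr\tau m_I$ on $I$. By ii), $\pi_s\ge ce^{c\tau}rZ_s$ on $I$. Hence

$$(\pi_s,W_s^21_I)\le C\tau e^{-c\tau}m_I^2/Z_s.$$

Apply (8) to the martingale that ends in $\phi_s=W_s1_I$. For $j<s$ we have $0\le\phi_j\le W_j$, so $(\pi_j,\phi_j^2)\le\Gamma_j$. Apply (8) also to $S_j(W_j)$ for $j>s$. This gives

$$E_y|S_s(W_s1_I)-m_I|\le CN^{-\beta/2}+Cm_Ie^{-c\tau}n^{-1/2},\qquad E_y|D_t-S_s(W_s)|\le CN^{-\beta/2}.$$

Now $S_s(W_s)\ge S_s(W_s1_I)$, and $e^{C\tau^2}=N^{o(1)}$. Markov's inequality yields

$$P_y\big(D_t<\tfrac12e^{-C_1\tau^2}\big)\le C(1+n^{-1/2})e^{-c\tau}. \tag{24}$$

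At $\tau=r^{1/4}$ the right side is smaller than any power of $1/R$. By (16) and Cauchy–Schwarz, events of such probability are negligible in (23).

Suppose that $s=t$, and let $O=\{|d_t|>C_2\tau/r\}$. Then

$$|\mathcal E|\le C_2\tau/r+S_t(W_t|d_t|1_O)/D_t.$$

By (7) and Lemma 6.3, the numerator has mean at most $Cr^{-1}e^{-(C_1+1)\tau^2}$ if $C_2$ is large. Together with (24), this gives

$$P_y(r|\mathcal E|>C_2\tau+1)\le C(1+n^{-1/2})e^{-c\tau}.$$

Integrating this tail bound proves (23).

Suppose that $s<t$, and let $O=\{|x-r_{t-1}|>C_0\}$. Let $\xi_t$ be the last increment of $S_j(W_jd_j)$. Lemma 6.3 iv) gives $D_t|\mathcal E|\le Cr^{-2}D_t+\Xi$, where

$$\Xi=Cr^{-2}|D_t-S_{t-1}(W_{t-1})|+S_{t-1}(W_{t-1}|d_{t-1}|1_O)+|\xi_t|.$$

By (7), (8), (16) and Lemma 6.3 i),

$$E_y\Xi\le CRN^{-\beta/2}+Ce^{-cr}\le Ce^{-cr}.$$

Take $\tau=r^{1/4}$ in (24). Then $\Xi/D_t\le r^{-2}$ outside a negligible event, which proves (23). ∎

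### B. Proof of Theorem 5.1

We first treat the weighted mean. Fix $p\ge2$ and $\delta\in(0,1/2]$. In the upper bounds, constants may depend on $\delta$.

*Exceptional records:* By (16), $E_y|\mathcal E|^p\le C(R+L)^p$. Choose $\Lambda$ so large that records with $L>\Lambda R$ contribute $O(N^{-2})$. Among the other records we discard two sets.

The first consists of records with $\Gamma_j>N^{1-\beta}$ and $y\notin J_j$ for some $j$. For $\beta\le1/2$, (16) forces $L\ge cR$ on this set. By (21), its probability is at most $CN^{-1+\beta-c_1}$, where $c_1>0$ does not depend on $\beta$. We fix $\beta=\min(c_1,1)/2$.

The second consists of records with $NZ_j<R^{-2p-2}$ for some $j$. Here $Z_j$ is the conditional density of $y_j$, and $y_j$ is confined to an interval of length $CR^2$. So this set has probability at most $CR^{-2p}/N$.

The discarded records contribute $O(R^{-p}/N)$ in total. Call the remaining records *regular*. For a regular record,

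$$\Gamma_s>N^{1-\beta}\quad\Longrightarrow\quad y\in J_s,\quad r_s\asymp R,\quad\Gamma_j\le N^{1-\beta}\ \ (j\ne s), \tag{25}$$

because the sets $J_j$ are disjoint.

*Collapse:* We claim that

$$E_y|\mathcal E|^p\le1_{\{y\text{ regular},\ \Gamma\le N\}}E_y[|\mathcal E|^p;A]+U(y),\qquad EU\le CR^{-p}/N. \tag{26}$$

Consider a regular record. If $\Gamma\le N/R^3$, then $A^c$ contributes at most $CR^pe^{-cR^3}$, by (9) and (16).

Otherwise $\Gamma=\Gamma_s$ for an index $s$ as in (25), and Lemma 6.5 applies. By (9) and Cauchy–Schwarz we may take

$$U=C(E_y|\mathcal E|^{2p})^{1/2}e^{-cN/\Gamma_s}.$$

This also covers $\Gamma_s>N$, where the exponential is bounded below.

For $s<t$, we get $U\le CR^{-2p}\Gamma_s/N$. By (21), these records contribute at most $CR^{2-2p}/N\le CR^{-p}/N$.

For $s=t$, we have $N/\Gamma_t=\sqrt{2\pi}\,NZ_t$. Lemma 6.3 vi) gives

$$P(J_t\cap\{NZ_t<2^i\})\le C2^i/N,\qquad i\in\mathbb Z. \tag{27}$$

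These records therefore contribute at most

$$\frac{CR^{-p}}N\sum_{i\in\mathbb Z}2^i(1+|i|)^pe^{-c2^i}.$$

The sum is finite, which proves (26).

*Upper bound for $p>2$:* Insert (11) in (26) and consider the $j$th term. By (16) and (21), records with $\Gamma_j\le N^{1-\beta}$ contribute at most

$$CN^{-\beta(p/2-1)}R^{p+2}/N=o(R^{-p}/N).$$

On the other records, (25) and Lemma 6.3 iv) apply. For $j<t$ they contribute at most $CR^{2-2p}/N$, by (21). For $j=t$ they contribute at most $CR^{-p}N^{-1}\sum_{i\ge0}2^{i(1-p/2)}$, by (27). This proves the upper bound in (6c).

*Upper bounds for $p\le2$:* Use (26) with $p=2$, together with (10). By (4), (16) and (21), $E[V_j;J_j^c]<\infty$ for every $j$. For $j<t$, Lemma 6.3 iv) and (21) also give $E[V_j;J_j]<\infty$.

For $j=t$, Lemma 6.3 v) and dominated convergence over the past give

$$E[V_t;J_t,\ L\le\Lambda R]\le E\int_0^{b\Lambda^2\log N}1_{J_t}Z_tV_t\,dy_t=(\kappa_t+o(1))\log\log N.$$

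Letting $N\to\infty$ and then $\delta\to0$ proves the upper bound in (6b).

For $p<2$, Jensen's inequality and the same decomposition give

$$E|\mathcal E|^p\le CN^{-p/2}\sum_jEV_j^{p/2}+(EU)^{p/2}.$$

This is $O(N^{-p/2})$ by Lemma 6.4, since $V_j\le C\Gamma L^2$.

*Lower bounds:* Restrict the past to $|y_j|\le M$, $j<t$. Then $p(y_{1:t-1})$ is bounded below, so $\Gamma\le C_M\Gamma_t$. By Lemma 6.3 iv) and v), for $r=r_t$ above a constant $r_M$,

$$V_t\asymp\frac1{r^2Z_t},\qquad\Gamma\|d_t\|_4^2\le C_MV_t.$$

When $\Gamma\le N$, (9) and (12) therefore give

$$NE_y[\mathcal E^2;A]\ge V_t\Big\{1-C_M\big(\delta+e^{-c\delta^2N/\Gamma}+\Gamma/N\big)^{1/2}\Big\}. \tag{28}$$

For $p=2$, integrate (28) over $r_M\le r\le c_2R$. Here $c_2$ is so small that $\Gamma\le\sqrt N$ for large $N$, by (16). Lemma 6.3 v) yields

$$\liminf_{N\to\infty}\frac{N\,E[\mathcal E^2;A]}{\log\log N}\ge\kappa_t\,(1-C_M\sqrt\delta)\,P(|Y_j|\le M,\ j<t).$$

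Let $\delta\to0$ and then $M\to\infty$.

For $p>2$, fix $M=1$ and a small $\delta$. The braces in (28) are then at least $1/2$ whenever $NZ_t$ exceeds a certain constant. Take a large constant $n_0$.

By Lemma 6.3 ii), $Z_t\le Ce^{-cr^2}$. So, for each allowed past and large $N$, there is a smallest $r_N\ge r_M$ at which $NZ_t=n_0$. It satisfies $r_N\le CR$, and $r_N\to\infty$ uniformly by (16).

On $r_N-1/r_N\le r\le r_N$ we have $Z_t\asymp n_0/N$, with constants independent of $n_0$. The corresponding interval of $y_t$ has length of order one. These records thus have probability at least $c/N$. If $n_0$ is large enough, (28) gives $E_y[\mathcal E^2;A]\ge cR^{-2}$ on them. Jensen's inequality gives $E[|\mathcal E|^p;A]\ge cR^{-p}/N$.

For $p<2$, keep these $M$ and $\delta$, and use the records with $r_M\le r\le2r_M$. There $E_y[\mathcal E^2;A]\ge c/N$ by (28), and $E_y[\mathcal E^4;A]\le C/N^2$ by (11). Hölder's inequality gives $E_y[|\mathcal E|^p;A]\ge cN^{-p/2}$.

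*Modified filter:* Let its first attempt at each step use the random numbers of Algorithm 1. On $A$,

$$(\eta_j^N,\rho_j)=Z_j\frac{D_j}{D_{j-1}}\ge\frac{1-\delta}{1+\delta}Z_j\ge\theta Z_j$$

if $\delta$ is small. No test then fails, and the two filters agree. All the lower bounds were proved on $A$, so they hold for the modified filter.

*Resampling:* The conditional mean of the resampled estimate is the weighted estimate. The lower bounds carry over by Jensen's inequality.

For $p\ge2$, the conditional $p$th absolute moment of the difference between the two estimates is at most $CN^{-p/2}\sum_iw_t^i|\tilde x_t^i|^p$. By (7) and (16), with $\delta=1/2$,

$$E_y\sum_iw_t^i|\tilde x_t^i|^p\le2E_y|X_t|^p+CR^pP_y(A^c)^{1/2}. \tag{29}$$

By (9) and (21), $P(A^c)\le CR^2/N$, so the mean of (29) is bounded. The difference is therefore $O(N^{-1/2})$ in every $L^p$, and the upper bounds carry over too. ∎

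### C. Proof of Corollary 5.1

Fix a record. Under H0, the two filters agree on $A$ for all small $\delta$. In (12), let $N\to\infty$ and then $\delta\to0$. For either filter and either estimate, this gives

$$\liminf_{N\to\infty}NE_y|\hat x_t^N-\hat x_t|^2\ge V_t.$$

Hence $C(y)^{1/2}\ge V_t$, and $EV_t=\infty$ by Lemma 6.3 v).

For Algorithm 1, use (16) when $N<\Gamma$. When $N\ge\Gamma$, use (9), (11), (16) and (29). Since $R^2\le CL^2+\log^+(N/\Gamma)$, both cases give (2) with $C(y)$ equal to a constant times $\Gamma^2L^4$. The last assertion of Lemma 6.4 completes the proof. ∎

## VII. CONCLUSION

For the quadratic sensor benchmark, at each fixed time, the Monte Carlo rate of the bootstrap filter survives averaging over the measurements exactly for moments of order less than two. At order two the loss is a factor $\log\log N$. This is an asymptotic statement, and the $O(1/N)$ terms may well dominate at practical sample sizes. At order four, which is the case studied in [1], the loss is a factor $N/\log^2N$.

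The loss at order four comes from fixing the number of particles before the record is known. With $C(\cdot)$ as in the second part of Corollary 5.1, using $\lceil N\,C(y)^{1/3}\rceil$ particles on the record $y$ gives an averaged fourth moment $O(N^{-2})$ at expected cost $O(N)$. We have not treated online rules for making this choice, other resampling schemes, or horizons that grow with $N$.
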